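# Computing the Exact Charging Cost Function for Piecewise Linear Electric Vehicle Charging in Near-Optimal Worst-Case Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The charging cost function of an electric vehicle (EV) gives the least cost of reaching each state of charge under a time-of-use tariff. Consider one EV with a dedicated charger, preemptive charging, $P$ price periods, and a piecewise linear charging function with $B$ pieces. For concave charging functions, González-Rodríguez, Froger, Jabali and Naoum-Sawaya (2024) approximate the cost function in $O(P^3B\log B)$ time. They prove the approximation exact under an ordering condition on the periods.

We compute the function exactly, for arbitrary prices and without concavity, in $O(P^2B\log(PB))$ arithmetic operations. If the charging function is concave and the price drops $D$ times, $O((D+1)PB\log(PB))$ operations suffice. In that case the cost function has at most $(D+1)PB$ linear pieces, and its domain splits into at most $1+D(B-1)$ intervals of convexity.

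For all $P\ge4$, $B\ge2$ and $1\le D<P$, we construct concave instances with at most $D$ price drops and $\Omega(DPB)$ pieces. The worst-case running time is therefore optimal up to the logarithmic factor among algorithms that list the breakpoints. We also show that the earlier approximation has unbounded relative error, even for $P=3$ and $B=2$.

**Keywords—** Electric Vehicles, Charge Scheduling, Time-of-use Tariffs, Dynamic Programming

## 1 Introduction

Operators of urban EV fleets commonly charge overnight at their own depot, where the price of energy follows a time-of-use (ToU) tariff. The cost of a route then depends on when its energy is bought. Since a battery charges more slowly as it fills, buying energy early also reduces the amount that can be bought in a later, cheaper period. Filling the periods in order of price is therefore not always optimal.

González-Rodríguez et al. (2024) capture this interaction in the *charging cost function* $c$, which maps a target state of charge (SoC) to the least cost of reaching it. Their electric vehicle fleet sizing problem (EVFSP) needs the whole function, because route lengths are decision variables. For $P$ periods and a concave piecewise linear charging function with $B$ pieces, they compute an upper approximation $\hat c$ in $O(P^3B\log B)$ time (their Proposition 3.5). We call their method the *extension algorithm*, as it only ever adds charging time to a single schedule. They prove that $\hat c=c$ if all optimal schedules fill the periods one after another in a common order (their Proposition 3.6). They also give an instance with $\hat c\neq c$.

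In this paper, we remove the ordering condition and reduce the running time. For any continuous increasing piecewise linear charging function and any prices, our algorithm computes $c$ exactly in $O(P^2B\log(PB))$ operations (Theorem 3.1). For a concave charging function, the bound is $O((D+1)PB\log(PB))$, where $D$ is the number of price drops between consecutive periods.

We then show that $c$ can have $\Omega(DPB)$ linear pieces when $P\ge4$ and $B\ge2$, even with concave charging and positive prices (Proposition 4.1). For $D\ge1$, no algorithm that lists the breakpoints can therefore improve our worst-case bound by more than the logarithm. We also prove that $\hat c/c$ is unbounded (Proposition B.1).

Section 2 discusses earlier work. Section 3 states the problem, derives the structure of $c$, and presents the algorithm. Section 4 contains the lower bound, an extension of the model, and a consequence for the EVFSP. Section 5 concludes.

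## 2 Literature review

Our problem comes from EV charge scheduling, and our tools come from dynamic programming with piecewise linear functions. We discuss these in turn.

### 2.1 EV charge scheduling

Montoya et al. (2017) use concave piecewise linear charging functions in vehicle routing. Pelletier et al. (2018) combine such functions with ToU tariffs in a mixed integer model of depot charging. Klein and Schiffer (2023) solve a richer single-vehicle problem by an exact labeling algorithm.

González-Rodríguez et al. (2024) note that a similar labeling algorithm computes $c$, and that a single value $c(r)$ can be found by mixed integer programming. They give no polynomial bound for either method, and we know of none. They also prove that $c$ is convex when charging is concave and prices increase over time.

### 2.2 Dynamic programming with piecewise linear functions

The closest methodological work is that of Hashimoto et al. (2006) on service times along a fixed route; see Vidal et al. (2015) for a survey of such timing problems. Their model has piecewise linear costs on each variable and on each difference of consecutive variables. They give a polynomial dynamic program when the latter costs are convex, even if the former are not.

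Equation (2) below puts the charging problem in this form. Polynomial solvability alone can thus be deduced from their work, although we have not seen this consequence noted. The idea of counting the convex parts of a value function, which underlies Proposition 3.1, is also theirs. Kolmogorov et al. (2016) obtain a related breakpoint bound for total variation problems with non-convex unary costs.

For convex functions, Tseng and Luo (1996) and Ibaraki et al. (2008) use balanced search trees to avoid rebuilding the value function at each stage, and we borrow this device. The recent fast method of Girard (2026) for storage value functions also relies on convexity.

Our algorithm performs the non-convex recursion with one tree update per created or deleted segment, up to a constant factor. This matters because any method that writes out the value function after every period needs $\Omega(P^3B)$ operations in the worst case (Section 4.1). To our knowledge, the running time, the matching bound on the size of $c$, and the bound on its intervals of convexity are new.

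## 3 Problem description and exact algorithm

### 3.1 Assumptions

We follow the model of González-Rodríguez et al. (2024). An EV with battery capacity $\tau R$ starts at SoC $r^{\min}<1$. After charging for a total time $t$, its SoC is $SoC(t)$. The function $SoC$ is a continuous increasing bijection from $[0,a_B]$ to $[r^{\min},1]$. It is affine between consecutive points of $0=a_0<a_1<\dots<a_B$, where $B\ge2$. We assume concavity only where stated.

The energy received after time $t$ is
$$f(t)=\tau R\,\big(SoC(t)-r^{\min}\big).$$
Let $\rho_b>0$ be the slope of $f$ on $[a_{b-1},a_b]$. We prolong the last piece so that $f$ is defined on $[0,\infty)$.

Period $p\in\{1,\dots,P\}$ has duration $\Delta_p>0$ and price $\Gamma_p\in\mathbb R$, with $\sum_p\Delta_p\ge a_B$. Charging may be interrupted at no cost. A *schedule* charges for a time $\omega_p\in[0,\Delta_p]$ in period $p$. We write $t_p=\omega_1+\dots+\omega_p$ and $t_0=0$. For $r\in[r^{\min},1]$,
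$$c(r)=\min\Big\{\sum_{p=1}^P\Gamma_p\big(f(t_p)-f(t_{p-1})\big)\ :\ 0\le t_p-t_{p-1}\le\Delta_p,\ \ t_P=SoC^{-1}(r)\Big\}.\tag{1}$$

Set $\Gamma_{P+1}=0$ and $\gamma_p=\Gamma_p-\Gamma_{p+1}$. Summation by parts, which González-Rodríguez et al. use in incremental form in their Equation (1), gives
$$\sum_{p=1}^P\Gamma_p\big(f(t_p)-f(t_{p-1})\big)=\sum_{p=1}^P\gamma_pf(t_p).\tag{2}$$

Let $D$ be the number of indices $p<P$ for which $\gamma_pf$ is not convex. We always have $D\le P-1$. If $f$ is concave and not linear, $D$ is the number of price drops $\Gamma_p>\Gamma_{p+1}$ with $p<P$. Running times count arithmetic operations, comparisons and pointer operations.

### 3.2 Properties of the charging cost function

For a continuous function $g$ on $[\alpha,\beta]$, define
$$(E_\Delta g)(t)=\min\{g(s):s\in[t-\Delta,t]\cap[\alpha,\beta]\},\qquad t\in[\alpha,\beta+\Delta].$$
Let $H_1$ be the zero function on $[0,\Delta_1]$, and set
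$$G_p=H_p+\gamma_pf,\qquad H_{p+1}=E_{\Delta_{p+1}}G_p.\tag{3}$$
By induction, $G_p(t)$ is the minimum of $\sum_{q\le p}\gamma_qf(t_q)$ over the schedules of the first $p$ periods with $t_p=t$. Equation (2) therefore yields
$$c(r)=G_P\big(SoC^{-1}(r)\big).\tag{4}$$

**Definition 3.1.** *A description of a continuous piecewise linear function $g$ is a subdivision of its domain into* segments *on which $g$ is affine, together with a grouping of consecutive segments into* arcs *on which $g$ is convex.*

Segments and arcs need not be maximal. We reserve the word *piece* for a maximal interval on which a function is affine. The first lemma, which is standard, describes the action of $E_\Delta$ on one arc.

**Lemma 3.1.** *Let $g$ be convex and piecewise linear on a compact interval, and let $m$ be a segment endpoint that minimizes $g$. Then*
$$(E_\Delta g)(t)=g\big(\min\{t,\max\{m,t-\Delta\}\}\big).\tag{5}$$
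*Thus $E_\Delta g$ is convex, and it is obtained by inserting a horizontal segment of length $\Delta$ at $m$.*

*Proof.* The function $g$ is non-increasing to the left of $m$ and non-decreasing to its right. Its minimum over a window is therefore attained at the point of the window nearest to $m$, which gives (5). The inserted slope $0$ keeps the slopes in non-decreasing order. □

The second lemma shows how the results for two adjacent intervals combine.

**Lemma 3.2.** *Let $g$ be continuous on $[\alpha,\beta']$ and let $\alpha<\beta<\beta'$. Put $h=E_\Delta(g|_{[\alpha,\beta]})$ and $e=E_\Delta(g|_{[\beta,\beta']})$. On $J=[\beta,\beta+\Delta]$, the difference $h-e$ is non-decreasing, non-positive at $\beta$, and non-negative at $\beta+\Delta$. If $\xi\in J$ and $h(\xi)=e(\xi)$, then $E_\Delta g$ equals $h$ on $[\alpha,\xi]$ and $e$ on $[\xi,\beta'+\Delta]$.*

*Proof.* For $t\in J$, the value $h(t)$ is the minimum of $g$ over $[\max\{\alpha,t-\Delta\},\beta]$. This interval shrinks as $t$ grows, so $h$ is non-decreasing on $J$, with $h(\beta+\Delta)=g(\beta)$.

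Likewise, $e(t)$ is the minimum of $g$ over $[\beta,\min\{t,\beta'\}]$. Hence $e$ is non-increasing on $J$, with $e(\beta)=g(\beta)$. This proves the claims about $h-e$.

Finally, $E_\Delta g$ equals $h$ to the left of $J$, $\min\{h,e\}$ on $J$, and $e$ to the right of $J$. □

Together, the lemmas show that $E_\Delta$ never increases the number of arcs.

**Proposition 3.1.** *Suppose that $g$ has a description with $N$ segments and $k$ arcs, and let $g_1,\dots,g_k$ be its restrictions to the arcs. Then $E_\Delta g$ is continuous and has a description with at most $N+k$ segments and at most $k$ arcs. On each of these arcs, it coincides with some $E_\Delta g_j$.*

*Proof.* The case $k=1$ is Lemma 3.1. For $k>1$, apply Lemma 3.2 with $\beta$ the left end of the last arc. The induction hypothesis describes $h$, and Lemma 3.1 describes $e$. Both are continuous, so a point $\xi$ exists. Restricting $h$ and $e$ to their respective sides of $\xi$ only shortens or removes segments and arcs. □

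We now bound the size of $c$. For $D=0$, part (ii) below recovers Proposition 3.4 of González-Rodríguez et al. (2024).

**Proposition 3.2.** *Let $K=1+D(B-1)$.*

*(i) The function $c$ is continuous and piecewise linear, with at most $PB+(P-1)D(B-1)\le(D+1)PB$ pieces.*

*(ii) If $SoC$ is concave, then $[r^{\min},1]$ splits into at most $K$ intervals on each of which $c$ is convex.*

*Proof.* (i) To pass from $H_p$ to $G_p$, cut the segments at those points $a_1,\dots,a_{B-1}$ that lie in the domain. For $p<P$, also cut the arcs at these points if $\gamma_pf$ is not convex. In either case, $G_p$ is then convex on each arc. By Proposition 3.1, each of $H_1,\dots,H_P$ and $G_1,\dots,G_{P-1}$ has at most $K$ arcs.

We start with one segment. Each of the $P$ additions creates at most $B-1$ segments, and each of the $P-1$ applications of $E_\Delta$ creates at most $K$. The number of segments ever created is therefore at most
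$$1+P(B-1)+(P-1)K=PB+(P-1)D(B-1).\tag{6}$$
Within $[0,a_B]$, both $G_P$ and $SoC$ are affine on each segment of $G_P$. The claim follows from (4).

(ii) Call an arc $I$ of a function $g$ *good* if $g\circ f^{-1}$ is convex on $f(I)$. The single arc of $H_1$ is good. Adding $\gamma_pf$ to $g$ adds a linear function to $g\circ f^{-1}$, so it preserves this property. So does passing to a subinterval.

Now let $g_j$ be the restriction of $g$ to a good arc, let $m$ be its minimizer in Lemma 3.1, and let $e=E_\Delta g_j$. To the left of $f(m)$, we have $e\circ f^{-1}=g_j\circ f^{-1}$, which is convex and non-increasing. To the right of $m$, the function $e$ is convex and non-decreasing. Since $f^{-1}$ is convex and increasing, $e\circ f^{-1}$ is convex and non-decreasing to the right of $f(m)$. Hence $e\circ f^{-1}$ is convex throughout.

By induction and Proposition 3.1, all arcs of $H_P$ are good. The result follows because $c(r)=H_P(f^{-1}(x))+\Gamma_Px$, where $x=\tau R(r-r^{\min})$. □

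### 3.3 An exact polynomial algorithm for computing $c$

The bound (6) covers all segments created during the entire recursion. To exploit it, we must avoid visiting segments that are merely shifted or tilted in a period.

We represent a segment by the vector $(\ell,y)$ of its length and its rise. The segments are stored from left to right in the nodes of a balanced search tree, together with the left endpoint of the graph. Each node holds the sum of the vectors in its subtree. It also holds a pending map
$$(\ell,y)\mapsto(\mu\ell,\ y+\sigma\ell),\qquad\mu>0,$$
which has yet to be applied to its descendants. These maps are linear and closed under composition. We can therefore pass a pending map to the children of a node, or recompute the node's sum, in constant time.

Balanced trees with $N$ nodes support search, insertion, deletion, splitting and concatenation in $O(\log N)$ steps (Tarjan, 1983). We pass pending maps down before visiting or restructuring a node. Each of the following *tree operations* then takes $O(\log N)$ time:

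- evaluating the function at a point, or cutting or splitting it there, by searching on the summed lengths;
- inserting, shortening or deleting a segment, or concatenating two functions;
- finding a minimizer of a convex function, by searching for the first non-negative rise;
- adding an affine function, or making an increasing affine change of variable, by updating the root and the left endpoint.

In particular, adding $\gamma_pf$ takes $O(B)$ tree operations. The endpoints of the arcs are kept in a separate ordered list. Changes of variable are needed only in Section 4.2.

Algorithm 1 carries out (3) in this representation. Its procedure Merge finds the point $\xi$ of Lemma 3.2, and every iteration of Merge except the last deletes a segment.

**Algorithm 1:** Computing the charging cost function $c$.

```
Step 1. Initialization
 1  g ← zero function on [0, Δ_1], with one segment and one arc
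Step 2. Loop
 2  for p = 1, …, P−1 do
 3      cut the segments of g at a_1, …, a_{B−1} and add γ_p f
 4      if γ_p f is not convex, cut the arcs at the same points
 5      split g into its arcs g_1, …, g_k
 6      for j = 1, …, k do
 7          m ← a segment endpoint minimizing g_j
 8          e ← g_j with a horizontal segment of length Δ_{p+1} inserted at m
 9          if j = 1 then h ← e else h ← Merge(h, e)
10      g ← h, and record each arc of g with its point m
Step 3. Output
11  cut g at a_1, …, a_{B−1}, add γ_P f, and restrict g to [0, a_B]
12  return the points (SoC(t), g(t)) for all segment endpoints t

Merge(h, e)
13  loop
14      [u', u] ← last segment of h;  [v, v'] ← first segment of e
15      if u' > v and h(u') ≥ e(u') then restrict h to end at u'
16      else if v' < u and h(v') ≤ e(v') then restrict e to start at v'
17      else exit the loop
18  ξ ← smallest point of [max{u', v}, min{u, v'}] with h(ξ) = e(ξ)
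19  restrict h to end at ξ and e to start at ξ; return their concatenation
```

**Example 3.1.** Let $r^{\min}=0$, $\tau R=6$, $(a_1,a_2)=(1,4)$ and $(\rho_1,\rho_2)=(3,1)$. Take $\Gamma=(2,1,3)$ and $\Delta=(4,1,3)$. The table lists segments as (length, slope), with semicolons between arcs. Every function vanishes at $0$.

| Function | Segments |
|---|---|
| $G_1$ | $(1,3);\ (3,1)$ |
| $H_2$ | $(1,0),(1,3);\ (3,1)$ |
| $G_2$ | $(1,-6),(1,1);\ (3,-1)$ |
| $H_3$ | $(1,-6),(2,0);\ (2,-1),(3,0)$ |

The last call to Merge deletes the segment of slope $1$ and finds $\xi=3$. Adding $3f$ gives the breakpoints $(0,0)$, $(1/2,3)$, $(5/6,9)$ and $(1,11)$ of $c$. At $r=5/6$, the optimal schedule jumps from $(0,1,2)$ to $(2,1,0)$. The extension algorithm cannot make this move, which takes charging time away from period 3.

We can now state the main result.

**Theorem 3.1.** *Under the assumptions of Section 3.1, Algorithm 1 computes $c$ exactly in*
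$$O\big((D+1)PB\log(PB)\big)$$
*operations, and hence in $O(P^2B\log(PB))$ operations. An optimal schedule for any given target can then be recovered in $O(P\log(PB))$ operations. For rational data, the algorithm is strongly polynomial.*

*Proof.* We first verify Merge. Let $d=h-e$, which is continuous and non-decreasing on $J$ by Lemma 3.2. Initially $[v,u]=J$, so
$$v<u,\qquad[v,u]\subseteq J,\qquad d(v)\le0\le d(u).$$
Lines 15 and 16 preserve these three conditions.

On leaving the loop, put $x=\max\{u',v\}$ and $x'=\min\{u,v'\}$. Either $x=v$, or $x=u'>v$ and $d(u')<0$ because the test in Line 15 failed. Thus $d(x)\le0$, and symmetrically $d(x')\ge0$.

We also have $x<x'$. This is immediate if $u'\le v$ or $v'\ge u$. Otherwise $d(u')<0<d(v')$, and monotonicity gives $u'<v'$. Both functions are affine on $[x,x']$, so $\xi$ exists and is found by solving one linear equation.

By Lemmas 3.1 and 3.2, after iteration $j$ of the inner loop, $h$ is the image under $E_{\Delta_{p+1}}$ of $G_p$ restricted to its first $j$ arcs. Line 10 therefore produces $H_{p+1}$. By (4), the linear interpolation of the output is $c$.

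For the running time, recall from (6) that at most $(D+1)PB$ segments are ever created. Each tree operation thus takes $O(\log(PB))$ time. The iterations of Merge that delete a segment use $O(1)$ tree operations each. Over the whole run, there are no more such iterations than created segments.

The remaining work is $O(B+K)$ tree operations per period, plus one final traversal. Maintaining the list of arcs takes $O(B+K)$ time per period, since the arcs of $h$ form a stack in which each arc is pushed once and popped at most once. As $P(B+K)=O((D+1)PB)$, the bound follows.

To recover a schedule for a target $r$, set $t_P=SoC^{-1}(r)$. For $p=P,\dots,2$, find by binary search a recorded arc of $H_p$ containing $t_p$. With its point $m$, set
$$t_{p-1}=\min\{t_p,\max\{m,t_p-\Delta_p\}\}.$$
By (5), this choice attains the minimum in (3), so the schedule is optimal.

Finally, Lemma A.1 shows that all numbers have polynomial size when the data are rational. □

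## 4 Analysis and extensions

### 4.1 A lower bound on the number of pieces

We now show that Proposition 3.2 gives the right order of magnitude. In the construction, the first periods make the marginal cost of energy oscillate between two levels. The remaining periods are short and have prices between these levels, so they are filled again in every oscillation.

**Proposition 4.1.** *Let $B\ge2$, $d\ge1$ and $P\ge2d+2$. There is an instance with a concave charging function, positive prices and exactly $d$ price drops for which $c$ has at least $d(B-1)(P-2d)$ pieces.*

*Proof.* Fix $\kappa>1$ and let $n=2d$. Set $a_b=bn$, $\rho_b=\kappa^{B-b}$, $r^{\min}=0$ and $\tau R=f(a_B)$. For $p\le n$, let $\Gamma_p=2$ if $p$ is odd and $\Gamma_p=1$ if $p$ is even. Choose
$$2<\Gamma_{n+1}<\dots<\Gamma_P<1+\kappa.$$
The price drops exactly $d$ times. The durations are $\Delta_1=a_B$, $\Delta_2=\dots=\Delta_n=1$, and $\Delta_p=1/(P-n)$ for $p>n$.

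*The first $n$ periods.* Let $U(t)$ be the least cost of charging for a total time $t$ in these periods, and let $\mathcal J=\{0,2,\dots,n-2\}$. We claim that
$$U(t)=2f(t)-\sum_{j\in\mathcal J}\big(f(t-j)-f(t-j-1)\big),\qquad n-1\le t\le a_B.\tag{7}$$
A schedule costs $2f(t)$ minus the energy bought in the even periods. For an even period $p=n-j$, we have $t_{p-1}\ge t-j-1$ and $t_p\le t_{p-1}+1$. As $f$ is increasing and concave, the energy bought in period $p$ is at most $f(t-j)-f(t-j-1)$. The schedule $(t-n+1,1,\dots,1)$ attains all these bounds, which proves (7).

*The oscillation.* Fix $b\in\{1,\dots,B-1\}$ and $i\in\mathcal J$, and put $z=a_b+i$. Then $z$ is even and $[z-1,z+1]\subseteq[n-1,a_B]$. At a non-integer $t$, term $j$ of the sum in (7) has zero derivative unless $\lfloor t\rfloor-j$ is a breakpoint of $f$.

On $(z-1,z)$, the number $\lfloor t\rfloor-j$ is odd, so it is never a breakpoint. On $(z,z+1)$, it is a breakpoint only for $j=i$. That term contributes $\rho_b-\rho_{b+1}=(\kappa-1)f'(t)$ to $U'(t)$. Consequently,
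$$U'=2f'\ \text{ on }(z-1,z),\qquad U'=(1+\kappa)f'\ \text{ on }(z,z+1).\tag{8}$$

*The short periods.* Consider a target with $t_P\in[z,z+1]$. The periods after $n$ have total duration $1$, so $t_n\in[z-1,z+1]$. For given $t_n,\dots,t_P$, the least cost is
$$U(t_n)+\sum_{p>n}\Gamma_p\big(f(t_p)-f(t_{p-1})\big).$$

Suppose that $t_n<z$, and replace $t_p$ by $\max\{t_p,z\}$ for every $p\ge n$. This preserves feasibility and the target. By (8), the first term increases by $2(f(z)-f(t_n))$. No later period buys more energy than before, and together they buy $f(z)-f(t_n)$ less. Their prices exceed $2$, so the total cost decreases.

An optimal schedule therefore has $t_n\ge z$. Since $f$ has slope $\rho_{b+1}$ on $[z,z+1]$, its cost is
$$U(z)+\rho_{b+1}\Big((1+\kappa)(t_n-z)+\sum_{p>n}\Gamma_p\omega_p\Big),\qquad\text{where }(t_n-z)+\sum_{p>n}\omega_p=t_P-z\le1.$$
This is minimized by taking $t_n=z$ and filling periods $n+1,\dots,P$ in order. Hence $c$ has the successive slopes $\tau R\,\Gamma_{n+1},\dots,\tau R\,\Gamma_P$ on $SoC([z,z+1])$.

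The $d(B-1)$ intervals $[z,z+1]$ are disjoint. We have thus found $d(B-1)(P-n)$ intervals on which $c$ is affine. Since $P-n\ge2$, any two consecutive ones have different slopes, so they all lie in different pieces. □

**Corollary 4.1.** *Let $P\ge4$, $B\ge2$ and $1\le D<P$. Among instances with concave charging, positive prices and at most $D$ price drops, the largest number of pieces of $c$ is $\Theta(DPB)$. Every algorithm that lists the breakpoints of $c$ needs $\Omega(DPB)$ operations on some such instance.*

*Proof.* The upper bound is Proposition 3.2. For the lower bound, take $d=\min\{D,\lfloor P/4\rfloor\}$ in Proposition 4.1. Then $d\ge D/7$, $P-2d\ge P/2\ge2$ and $B-1\ge B/2$. □

Keeping only the first $p\ge2d+2$ periods of this instance leaves at least $d(B-1)(p-2d)$ pieces, by the same proof. Summing over $p$, any method that writes out the value function after every period needs $\Omega(DP^2B)$ operations. Algorithm 1 improves on all such methods by a factor of order $P/\log(PB)$ in the worst case.

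### 4.2 Period-dependent charging functions, wear costs and trips

The method extends to one vehicle operated over several days with a fixed sequence of trips. Period $p$ now has its own charging function $S_p$, a continuous increasing bijection from an interval $[0,A_p]$ to $[0,1]$. It also has a continuous cumulative cost function $\Phi_p$ on $[0,1]$, which may include battery wear. Both functions are piecewise linear with at most $B$ pieces.

The initial SoC $x_0$ is given. In period $p$, the EV charges from $x_{p-1}$ to a level $y_p\in[0,1]$ satisfying
$$0\le S_p^{-1}(y_p)-S_p^{-1}(x_{p-1})\le\Delta_p,$$
and pays $\Phi_p(y_p)-\Phi_p(x_{p-1})$. It then consumes a given amount $q_p\ge0$. The resulting SoC $x_p=y_p-q_p$ must lie in a given closed interval $I_p\subseteq[0,1]$.

**Proposition 4.2.** *In this model, the least total cost as a function of $x_P$ has $O(P^2B)$ pieces. It can be computed, or infeasibility detected, in $O(P^2B\log(PB))$ operations.*

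*Proof.* Let $V_p(x)$ be the least cost of reaching $x_p=x$, where $V_0$ is zero on $\{x_0\}$. Then
$$V_p(x)=\Phi_p(x+q_p)+\Big(E_{\Delta_p}\big((V_{p-1}-\Phi_p)\circ S_p\big)\Big)\big(S_p^{-1}(x+q_p)\big)$$
for those $x\in I_p$ at which the right-hand side is defined. These points form a closed interval. If it is empty, the instance is infeasible. If it is a single point, the next application of $E_\Delta$ yields one horizontal segment.

Besides $E_{\Delta_p}$, the recursion uses two additions, two piecewise affine changes of variable, a translation, and restrictions of the domain. Before each addition or change of variable, cut the segments and arcs at the at most $B-1$ relevant breakpoints. On each resulting part, the step preserves convexity of the arcs and takes one tree operation.

Each period thus adds $O(B)$ arcs, and $E_{\Delta_p}$ adds none by Proposition 3.1. There are always $O(PB)$ arcs, so $O(P^2B)$ segments are created in total. The accounting in the proof of Theorem 3.1 gives the running time. □

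### 4.3 Zone sizes when $c$ is non-convex

We return to the setting of Section 3.1. In the EVFSP, a circular region is divided into rings, and each ring into zones served by one EV each. Once the rings are fixed, a zone of size $w\ge0$ (its half-width or half-angle) in ring $i$ requires the target SoC $r^{\min}+\alpha_i+\beta_iw^2\le1$, with constants $\alpha_i,\beta_i\ge0$. The sizes in each ring have a prescribed sum. Each zone costs a fixed amount plus the value of $c$ at its target.

González-Rodríguez et al. (2024, Proposition 4.2) show that one size per ring suffices when $c$ is convex. Their averaging argument, combined with Proposition 3.2, also covers the non-convex case.

**Proposition 4.3.** *Suppose that $SoC$ is concave and prices are positive. Any feasible partition can be replaced by one that costs no more, has the same rings and number of zones, and uses at most $1+D(B-1)$ zone sizes per ring.*

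*Proof.* With positive prices, stopping a schedule early lowers its cost, so $c$ is non-decreasing. Assign each zone of ring $i$ to an interval from Proposition 3.2(ii) that contains its target.

The sizes whose targets lie in a given interval form an interval. On it, $w\mapsto c(r^{\min}+\alpha_i+\beta_iw^2)$ is convex, being a non-decreasing convex function of a convex function. Replace the sizes assigned to each interval by their mean. This preserves their sum and feasibility, and by Jensen's inequality it does not increase the cost. □

## 5 Conclusions and future work

For one EV with preemptive, piecewise linear charging, the charging cost function can be computed exactly under any stepwise tariff, with a better time bound than the earlier approximation. For concave charging, the number of price drops controls both the size of this function and the number of its intervals of convexity. Our worst-case running time is within a logarithmic factor of the worst-case output size.

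We do not know whether this logarithm can be removed. The lower bound also leaves open whether a single value $c(r)$ can be computed substantially faster than the whole function. Vehicles that share chargers or a grid connection lie outside our model, and the practical speed of the algorithm remains to be tested.

## A The size of the numbers in Algorithm 1

**Lemma A.1.** *For rational data, every number used by Algorithm 1 has encoding length polynomial in that of the input.*

*Proof.* Rescale time, energy and prices so that all $a_b$, $\Delta_p$, $\rho_b$ and $\Gamma_p$ are integers. Put $Q=1+(\max_b\rho_b)\sum_p|\gamma_p|$. Call a line *integral* if its slope and intercept are integers and its slope has absolute value at most $Q$.

We first show that every segment of $G_p$ lies on an integral line. Fix $t$, take a schedule attaining $G_p(t)$, and confine each $t_q$ to a piece of $f$ containing it. This gives a linear program with optimal value $G_p(t)$. Its constraints are $t_p=t$ and integer bounds on the variables and their consecutive differences.

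At an optimal vertex, each variable is linked by tight difference constraints either to a variable at an integer bound or to $t_p$. Otherwise a block of variables could be shifted in both directions. Each $t_q$ is therefore an integer or $t$ plus an integer, so $(t,G_p(t))$ lies on an integral line. There are only countably many integral lines. One of them must contain two points of any given segment, and hence the whole segment.

Now suppose that all segment endpoints of $G_p$ have denominators at most $L$. While $H_{p+1}$ is computed, every segment lies on an integral line or on a horizontal line of height $G_p(m)$. This height also has denominator at most $L$.

If the two lines in Line 18 are parallel, $\xi$ is an existing endpoint. Otherwise at least one of them is integral, and $\xi$ has denominator at most $2QL$. Integer translations and cuts at the $a_b$ preserve this bound. By induction, every endpoint has denominator at most $(2Q)^P$.

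Endpoints are bounded by $\sum_p\Delta_p$, and function values by $Q\sum_p\Delta_p$ in absolute value. Each pending map has $\mu=1$, and its $\sigma$ is a sum of at most $P$ integers $\gamma_p\rho_b$. Up to these maps, the stored vectors are differences between points of the graph at segment endpoints. All these numbers have polynomial size. □

## B Instances on which the extension algorithm has unbounded error

The extension algorithm starts from the empty schedule. It repeatedly adds time to a non-full period $p$ with the smallest marginal cost $\sum_{q\ge p}\gamma_qf'_+(t_q)$, where $f'_+$ is the right derivative. Each step ends when that period is full or some $t_q$ could reach a breakpoint (González-Rodríguez et al., 2024, Algorithm 1 and Equation (3)).

**Proposition B.1.** *For every integer $M\ge3$, there is an instance with $P=3$, $B=2$, concave charging and positive prices such that $\hat c(1)/c(1)>M/4$.*

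*Proof.* Take $r^{\min}=0$, $\tau R=2M$, $(a_1,a_2)=(1,M+1)$ and $(\rho_1,\rho_2)=(M,1)$. Let $\Gamma=(2,1,M)$ and $\Delta=(M+1,1,M)$, so that $\gamma=(1,1-M,M)$. The case $M=3$ is Example 3.1.

At the empty schedule, the three marginal costs are $2M$, $M$ and $M^2$. The first step therefore fills period 2. At any schedule $(0,1,\omega_3)$, the marginal cost is $M+(1-M)+M=M+1$ in period 1 and $M$ in period 3. The algorithm thus ends with the schedule $(0,1,M)$, and $\hat c(1)=M+M^2$.

The schedule $(M,1,0)$ also fills the battery, at cost $2(2M-1)+1=4M-1$. Hence
$$\frac{\hat c(1)}{c(1)}\ge\frac{M(M+1)}{4M-1}>\frac M4.\qquad\square$$
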